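# Valid Causal P-Values and Exact Graph Recovery from Polylogarithmically Many Samples under Generic Nonparametric Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC-p algorithm attaches a p-value to every edge of a complete partially directed acyclic graph (CPDAG), but its guarantee assumes that no Type II errors occur. In linear Gaussian models with random coefficients, avoiding these errors takes a sample size polynomial in the number $p$ of variables. We show that this obstacle disappears in infinite dimensions. Take arbitrary smooth, positive mechanisms on a graph of bounded degree, and perturb them by small random series whose $j$th coefficient has size $j^{-b}$. A modification of PC-p then gives finite-sample valid p-values for all adjacencies and orientations, and recovers the whole CPDAG from $\mathrm{polylog}(p)$ samples. No faithfulness condition is assumed. For sufficiently smooth mechanisms, the optimal sample size is $\Theta((\log p)^{2b})$. This is one case of a general law with matching bounds: exact recovery becomes possible when the sample resolves on the order of $\log p$ digits of each mechanism. We also prove that every short d-connection is strong with overwhelming probability, which extends polylogarithmic recovery to graphs with latent confounders.

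## 1 Introduction

Scientists who use a causal discovery algorithm want to know which of its conclusions they can trust. The PC algorithm (Spirtes et al., 2000) gives no indication of this. Strobl, Spirtes and Visweswaran (2016) therefore proposed PC-p, which combines the p-values of conditional independence (CI) tests into one p-value per edge and passes these to a false discovery rate (FDR) procedure. Their guarantee rests on an assumption that they acknowledge to be false in practice: the tests must never make a Type II error.

The assumption is hard to remove. If one edge of a triangle is missed, the other two may look like a v-structure, and the orientation rules then spread the mistake. Faithfulness alone does not permit uniformly consistent inference (Robins et al., 2003).

One line of work assumes a lower bound on the strength of dependence. This *strong faithfulness* condition gives high-dimensional consistency in Gaussian models (Kalisch and Bühlmann, 2007) and in nonparametric models (Chakraborty and Shojaie, 2022). Spirtes and Zhang (2014) weaken it to a condition on triangles.

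A second line changes the target. Bortolato and Roma (2026) control errors in the skeleton using nonparametric e-values. Jahn et al. (2026) control an FDR for a set of linear Gaussian graphs, scored by its best member, up to the probability that a preliminary undirected estimate misses an edge. Neither method certifies the individual arrows of a CPDAG.

A third line asks whether dependence is typically strong. Randomly drawn linear Gaussian or discrete parameters are almost surely faithful (Spirtes et al., 2000; Meek, 1995b), and faithful nonparametric networks are open and dense (Boeken et al., 2024). The quantitative answer has been negative, however. Uhler et al. (2013) showed that, with random linear coefficients, the strong faithfulness needed by PC requires $n$ to grow polynomially in $p$ even for trees; see also Lin et al. (2014).

We show that the negative answer reflects the finite number of parameters per edge. An edge that carries a random *function* can be missed only if many of its coefficients conspire. Let $\sigma_j$ be the size of the $j$th random coefficient, and define

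$$H(t)=\sum_{j:\ t\sigma_j^2\ge 1}\bigl(1+\log (t\sigma_j^2)\bigr). \tag{1}$$

Up to a constant factor, $H(n)$ counts the digits of these coefficients that $n$ observations resolve. For smooth mechanisms and regular amplitudes, we prove that exact recovery becomes possible when $H(n)$ reaches the order of $\log p$. Beyond that point, $H(n)$ is also the order of $-\log P$ for the best valid p-value $P$ of a v-structure. Table 1 gives three cases.

| Amplitudes | Order of $H(n)$ | Optimal sample size | Best v-structure p-value |
|---|---|---|---|
| $k$ equal amplitudes, then zero | $k\log n$ | $p^{\Theta(1/k)}$ | $n^{-\Theta(k)}$ |
| $\sigma_j\propto\exp(-j^b)$ | $(\log n)^{1+1/b}$ | $\exp\Theta\bigl((\log p)^{b/(b+1)}\bigr)$ | $\exp\bigl(-\Theta((\log n)^{1+1/b})\bigr)$ |
| $\sigma_j\propto j^{-b}$ | $n^{1/(2b)}$ | $\Theta\bigl((\log p)^{2b}\bigr)$ | $\exp\bigl(-\Theta(n^{1/(2b)})\bigr)$ |

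*Table 1: Consequences of Theorems 8, 10 and 12, in the worst case over graphs and unperturbed mechanisms.*

Our model is a smoothed analysis in the sense of Spielman and Teng (2004). The benefit of a prior with very little mass near the null is familiar from Bayesian model selection (Ghosal et al., 2008; Johnson and Rossell, 2012). The new difficulty is to exclude cancellation by the rest of an arbitrarily large network, under every small conditioning set.

Section 3 proves two bounds that do so. Section 4 turns the first into CI tests with small Type II error rates, and Section 5 builds edge-specific p-values from them. Section 6 proves the matching lower bounds. Section 7 applies the second bound to latent variables.

## 2 Preliminaries

### 2.1 Causal Graphs

Let $G$ be a directed acyclic graph (DAG) on $p\ge3$ vertices. Each variable takes values in $[0,1]$. The joint density is $\prod_v f_v(x_v\mid x_{\mathrm{Pa}(v)})$, and we call the conditional density $f_v$ the *mechanism* of $v$.

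We use the standard notions of collider, d-separation and Markov equivalence (Spirtes et al., 2000). D-separation implies conditional independence, and two non-adjacent vertices are d-separated by the parents of one of them. A triple $A-C-B$ is *unshielded* if $A$ and $B$ are non-adjacent. Equivalent DAGs have the same adjacencies and unshielded v-structures. The CPDAG contains the arrows common to all of them, and three orientation rules derive these arrows from the unshielded v-structures (Meek, 1995a).

### 2.2 Random Mechanisms

Fix $d\ge2$, $M\ge2$ and $\beta>0$. Let $\|\cdot\|_{C^\beta}$ be the usual Hölder norm, so that $\|f\|_\infty\le\|f\|_{C^\beta}$ and $\|1\|_{C^\beta}=1$.

Let $e_1,e_2,\dots\in C^\beta$ be orthonormal in $L^2[0,1]$, each with integral zero. For $r\in\{2,3\}$, list the products $e_{k_1}\otimes\dots\otimes e_{k_r}$ as $\phi^r_1,\phi^r_2,\dots$ in nondecreasing order of $\max_i k_i$. Fix amplitudes $\sigma_1\ge\sigma_2\ge\dots\ge0$, not all zero, with

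$$\sum_j\sigma_j\|\phi_j^r\|_{C^\beta}\le \frac1{Md^2},\qquad r=2,3. \tag{2}$$

For example, with $e_k(x)=\sqrt2\cos(\pi kx)$ we may take $\sigma_j=aj^{-b}$ for any $b>1+\beta/2$ and any sufficiently small $a>0$.

A *model* consists of a DAG in which every vertex has at most $d$ parents and at most $d$ children, together with conditional densities $g_v\ge 2/M$ satisfying $\|g_v\|_{C^\beta}\le M/2$. These are otherwise arbitrary, and may be chosen to violate faithfulness. The mechanisms are

$$f_v=g_v+\sum_{U\subseteq \mathrm{Pa}(v),\ |U|\in\{1,2\}}W_{U,v},\qquad W_{U,v}=\sum_j\xi_{U,v,j}\,\phi_j^{|U|+1}(x_U,x_v),$$

where the $\xi_{U,v,j}$ are independent and uniform on $[-\sigma_j,\sigma_j]$. By (2), for all values of the coefficients, $f_v$ is a conditional density with $f_v\ge1/M$ and $\|f_v\|_{C^\beta}\le M$.

The coefficients are drawn once, and we then observe $n$ independent samples. Probabilities refer to both stages unless we fix the mechanisms. The letters $c$ and $K$ denote positive constants that depend only on $(d,M,\beta)$ unless stated otherwise.

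**Lemma 1.** *If all mechanisms take values in $[1/M,M]$, then the joint density $q$ of any $k$ variables takes values in $[M^{-k},M^k]$. If also $\|f_v\|_{C^\beta}\le M$ for all $v$, then there is an estimator $\hat q$ based on $N\ge1$ observations, with values in the same interval, such that*

$$\mathbb E\|\hat q-q\|_4^4\le KN^{-4\beta/(2\beta+k)}.$$

*Here $K$ may also depend on $k$.*

*Proof.* Let $U$ be the set of $k$ variables. Bound their $k$ mechanisms by $M^{\pm1}$, and integrate out the other variables in reverse topological order. This gives the first claim.

At most $k(d+1)$ mechanisms involve $x_U$, so their product has bounded Hölder norm in $x_U$. The product of the remaining mechanisms is free of $x_U$ and integrates to one over the other variables. Hence $\|q\|_{C^\beta}\le K$.

Use the projection estimator onto piecewise polynomials of degree $\lceil\beta\rceil-1$ on cubes of side $h\asymp N^{-1/(2\beta+k)}$. At each point, its bias is $O(h^\beta)$ and its fourth central moment is $O((Nh^k)^{-2}+(Nh^k)^{-3})$. Truncating it to $[M^{-k},M^k]$ only reduces the error. ∎

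### 2.3 Error Rates

An algorithm makes *claims*: that two vertices are adjacent, that a triple is an unshielded v-structure, or that an arrow belongs to the CPDAG. The family-wise error rate (FWER) is the probability of reporting at least one false claim. It is an upper bound on the FDR.

## 3 Upper Bounds on the Probability of Weak Dependence

We give two bounds on the probability that a d-connection produces little dependence. Neither depends on the size of the graph. The first applies to edges and colliders and leads to the optimal rates. The second applies to every short d-connection.

### 3.1 Monotonicity Bound

A *pair query* $(A,B\mid S)$ consists of two vertices and a set $S$ of at most $d$ other vertices. A *collider query* $(A,B\mid S;C)$ also singles out a vertex $C\in S$. Let $q$ be the joint density of the variables in the query. By Lemma 1, it lies between $1/M_1$ and $M_1=M^{d+2}$.

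For an integer $L\ge1$, define the function space

$$E_L=\begin{cases}\operatorname{span}\{e_k(x_A)e_l(x_B):k,l\le\lceil L^{1/2}\rceil\}&\text{for a pair query,}\\ \operatorname{span}\{e_k(x_A)e_l(x_B)e_m(x_C):k,l,m\le\lceil L^{1/3}\rceil\}&\text{for a collider query.}\end{cases}$$

It has dimension at most $8L$. It contains the first $L$ functions $\phi^2_j$, respectively $\phi_j^3$, with their arguments in any order. We measure dependence by

$$T_L=\text{the orthogonal projection of }\log q\text{ onto }E_L .$$

This is a continuous version of a log-linear interaction (Darroch et al., 1980). If $A$ and $B$ are independent given $S$, then $\log q=\log q_{AS}+\log q_{BS}-\log q_S$. Each term is free of $x_A$ or of $x_B$, so $T_L=0$.

Call a pair query *essential* if $A$ and $B$ are adjacent. Call a collider query essential if $A\to C\leftarrow B$. The *series* of an essential query is $W_{\{A\},B}$, $W_{\{B\},A}$ or $W_{\{A,B\},C}$, as appropriate.

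**Lemma 2.** *Consider an essential query and $k\le L$. Fix all coefficients except the vector $\xi$ of the first $k$ coefficients of its series. For any two values $\xi,\xi'$ in the support,*

$$\|T_L(\xi)-T_L(\xi')\|_2\ge M_1^{-2}\|\xi-\xi'\|_2 .$$

*Proof.* Let $v$ be the vertex whose mechanism contains the series, and let $\psi$ be the difference between the two versions of $f_v$. Then $\psi\in E_L$ and $\|\psi\|_2=\|\xi-\xi'\|_2$.

The function $\psi$ involves only variables of the query, so it factors out when the other variables are integrated. Thus $q-q'=\psi R$, where $R$ is the density of the query variables in the network with $f_v$ replaced by $1$. Lemma 1 gives $R\ge1/M_1$.

By the mean value theorem, $\log q-\log q'=\psi R/\tilde q$ with $0<\tilde q\le M_1$. Therefore

$$\langle T_L(\xi)-T_L(\xi'),\psi\rangle=\int\psi^2R/\tilde q\ge M_1^{-2}\|\psi\|_2^2 .$$

The Cauchy–Schwarz inequality completes the proof. ∎

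Whatever the rest of the network does, near-cancellation therefore confines the coefficients to one small ball.

**Theorem 3.** *Let $c_1=(2\pi e^3M_1^4)^{-1}$. For every essential query, every $t>0$ and every integer $1\le L\le H(t)/3$,*

$$\Pr\bigl(\|T_L\|_2^2\le c_1L/t\bigr)\le e^{-L}.$$

*Proof.* Let $k_0=\#\{j:t\sigma_j^2\ge1\}$ and $k=\min(L,k_0)$. Condition on all coefficients except the $k$ in Lemma 2. The event then confines $\xi$ to a ball of radius $\rho=2M_1^2\sqrt{c_1L/t}$.

This ball has volume at most $(2\pi e\rho^2/k)^{k/2}$, and $\xi$ has density at most $\prod_{j\le k}(2\sigma_j)^{-1}$. The probability is thus at most

$$\exp\Bigl(-k+\frac k2\log\frac Lk-\frac12\sum_{j\le k}\log(t\sigma_j^2)\Bigr).$$

If $k=L$, this is at most $e^{-L}$. Otherwise $k=k_0$, and $k\log(L/k)\le L$ bounds it by $\exp(L/2-H(t)/2)\le e^{-L}$. ∎

### 3.2 Decoupling Bound

Lemma 2 needs the perturbation to involve only variables in the query. Dependence that passes through other variables calls for a different argument. We now measure dependence by

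$$D(A,B\mid S)=\|q-q_{AS}\,q_{BS}/q_S\|_2 ,$$

which vanishes exactly under conditional independence.

A *witness* for $(A,B\mid S)$ is a path $\pi$ between $A$ and $B$, together with a directed path $\pi_v$, possibly of length zero, from each collider $v$ of $\pi$ to $S$. We require that the $\pi_v$ be disjoint, that $\pi_v$ meet $\pi$ only at $v$, and that their final vertices be the only vertices of $S$ in the witness. The following reduction goes back to Geiger and Pearl (1990) and Meek (1995b).

**Lemma 4.** *If $A$ and $B$ are d-connected given $S$, then a witness exists.*

*Proof.* Let $\operatorname{dist}(v)$ be the length of a shortest directed path $\pi_v$ from $v$ to $S$. Choose a d-connecting path $\pi$ that minimizes the sum of $1+\operatorname{dist}(v)$ over its colliders.

Suppose that $\pi_v$ returns to $\pi$, first at $u$. Replace the part of $\pi$ between $v$ and $u$ by the corresponding part of $\pi_v$. Then $v\notin S$ becomes a non-collider. If $u$ is a collider on the new path, then $\operatorname{dist}(u)<\operatorname{dist}(v)$. Otherwise $u$ was not a collider on $\pi$ either, so $u\notin S$. The new path is d-connecting and has a smaller sum, a contradiction.

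Suppose next that $\pi_v$ meets another $\pi_w$, first at $u$. Replacing the part of $\pi$ between $v$ and $w$ by $v\to\dots\to u\leftarrow\dots\leftarrow w$ again gives a d-connecting path with a smaller sum. ∎

**Theorem 5.** *Let $|S|\le\ell$, and suppose that $A$ and $B$ are d-connected given $S$ in a subgraph of $G$ with at most $\ell$ vertices. There are $c,K>0$, depending only on $(M,\ell)$, such that for every integer $N\ge2^{\ell+1}$,*

$$\Pr\bigl(D(A,B\mid S)<c\,\sigma_J^{\ell}\bigr)\le2e^{-N},\qquad J=\lceil KN^{6\ell+15}\rceil .$$

*Proof.* Under conditional independence, $q(\cdot,\cdot,s)$ has rank one. We show that an alternating sum of a bounded number of copies of this kernel is very unlikely to be close to low rank.

*Step 1: families.* Take a witness in the subgraph, and call its vertices outside $S$ *free*. Call $v$ an *owner* if it has a parent in the witness. The *family* of $v$ consists of $v$ and its one or two parents in the witness. Let $h\le\ell$ be the number of owners, and add two extra families $\{A\}$ and $\{B\}$.

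Each vertex of $S$ in the witness lies only in its own family. Each free vertex lies in exactly two families. Any two families are joined by a chain of families in which consecutive members share a free vertex.

Put $M_2=M^{2\ell}$ and

$$\varepsilon=\frac{\exp(-2^{h+1})}{8h},\qquad \Lambda=\bigl\lceil(2^{h+1}M_2^2N^{h+2}\varepsilon^{-h})^2\bigr\rceil .$$

Choose $K$ so that $J\ge(N\Lambda)^3$. Write $\sigma=\sigma_J$, which we may assume positive, and set $\lambda=(\varepsilon\sigma)^h/(2^{h+1}M_2)$.

*Step 2: frequencies.* Let $\omega(s)=\prod_w e_1(s_w)$, where $w$ runs over the vertices of $S$ in the witness. Fix a value $s$ of $x_S$ with $\omega(s)\ne0$, and condition on the mechanisms of all non-owners.

Replace the owners' mechanisms by $1$. In the resulting network, let $R$ be the joint density of the free vertices and $S$, evaluated at $x_S=s$. Lemma 1 gives $1/M_2\le R\le M_2$.

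For each free $w$ and each $t\in\{1,\dots,N\}$, pick an integer $k(w,t)\in((t-1)\Lambda,t\Lambda]$ and write $e_{w,t}=e_{k(w,t)}(x_w)$. For a labeling $\mathbf t=(t_F)$ of the $h+2$ families by $\{1,\dots,N\}$, define

$$\Gamma(\mathbf t)=\int R\,\prod_F\prod_{w\in F\setminus S}e_{w,t_F},$$

where the integral is over the free variables. If $\mathbf t$ is constant, every factor appears squared, so $\Gamma(\mathbf t)\ge1/M_2$.

If $\mathbf t$ is not constant, the two families of some free $w$ have labels $t\ne t'$. Integrating the other variables gives $\Gamma(\mathbf t)=\int \rho\, e_{w,t}e_{w,t'}\,dx_w$, where $|\rho|\le M_2$ by Cauchy–Schwarz. By Bessel's inequality, the average of $\Gamma(\mathbf t)^2$ over the choices of $k(w,t')$ is at most $M_2^2/\Lambda$. Averaging over all the choices shows that some choice satisfies

$$\sum_{\mathbf t\text{ not constant}}|\Gamma(\mathbf t)|\le N^{h+2}M_2\Lambda^{-1/2}. \tag{3}$$

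Fix the first such choice. It does not depend on the owners' coefficients.

*Step 3: decoupling.* Put $e_{w,t}=e_1(x_w)$ for $w\in S$. For an owner $v$ with family $F$, let $\xi_{v,t}$ be the coefficient of $\prod_{w\in F}e_{w,t}$ in $W_{F\setminus v,v}$. Its amplitude is at least $\sigma$. Cut its range into intervals of length between $\sigma$ and $2\sigma$. Condition on the intervals containing the $\xi_{v,t}$ and on all other coefficients. The $\xi_{v,t}$ remain independent and uniform.

Define the $N\times N$ matrix

$$Z_{tt'}=\int q(x_A,x_B,s)\,e_{A,t}\,e_{B,t'}\,dx_A\,dx_B .$$

It is affine in each vector $\xi_v=(\xi_{v,t})_t$. The coefficient of $\prod_v\xi_{v,t_v}$ in $Z_{tt'}$ is $\omega(s)\Gamma(\mathbf t)$, where $\mathbf t$ gives the label $t_v$ to the family of $v$ and the labels $t,t'$ to the extra families.

Let $D(s)$ be the $L^2$ norm of $q-q_{AS}q_{BS}/q_S$ in $(x_A,x_B)$ at $x_S=s$. Let $\mathcal F_s$ be the event $D(s)\le\lambda|\omega(s)|$. On this event, $Z$ is within Frobenius distance $\lambda|\omega(s)|$ of a matrix of rank at most one.

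Draw an independent copy $\xi'_v$ of each $\xi_v$, and put $\zeta=\xi-\xi'$. One application of Cauchy–Schwarz per owner gives the decoupling inequality (see Costello et al., 2006)

$$\Pr(\mathcal F_s)^{2^h}\le\Pr\bigl(\mathcal F_s\text{ holds for all }2^h\text{ choices between the }\xi_v\text{ and }\xi_v'\bigr). \tag{4}$$

Form the alternating sum of the $2^h$ versions of $Z$, and divide it by $\omega(s)$. Only terms involving every owner survive. The result is the diagonal matrix with entries $\Gamma(t,\dots,t)\prod_v\zeta_{v,t}$, plus an error. By (3), the error has Frobenius norm at most $(2\sigma)^hN^{h+2}M_2\Lambda^{-1/2}$.

On the event on the right of (4), the diagonal matrix is therefore within

$$2^h\lambda+(2\sigma)^hN^{h+2}M_2\Lambda^{-1/2}\le(\varepsilon\sigma)^h/M_2$$

of a matrix of rank at most $2^h$. All but at most $2^h$ of its singular values are then at most $(\varepsilon\sigma)^h/M_2$. So $\min_v|\zeta_{v,t}|\le\varepsilon\sigma$ for at least $N/2$ values of $t$. These events are independent over $t$, and each has probability at most $2h\varepsilon$. Hence

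$$\Pr(\mathcal F_s)^{2^h}\le2^N(2h\varepsilon)^{N/2}=e^{-2^hN}.$$

Thus $\Pr(\mathcal F_s)\le e^{-N}$, and this remains true when the conditioning is removed.

*Step 4: integration over $s$.* The measure $\omega(s)^2ds$ has total mass one. If $\int D(s)^2ds\le\lambda^2/2$, then $\mathcal F_s$ holds on a set of mass at least $1/2$. By Fubini's theorem and Markov's inequality, this has probability at most $2e^{-N}$. Finally, $\sigma\le1$ gives $\lambda/\sqrt2\ge c\sigma^\ell$. ∎

When all amplitudes are positive, taking $\ell=p$ and $N\to\infty$ shows that the network is almost surely faithful. This is a probabilistic counterpart of the topological result of Boeken et al. (2024).

## 4 Query-Specific Hypothesis Tests

We now test conditional independence by estimating $T_L$. Some regularity is unavoidable here (Shah and Peters, 2020), and smoothness enters through the exponent

$$\gamma=\min\Bigl\{\frac12,\ \frac{2\beta}{2\beta+d+2}\Bigr\}.$$

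It equals $1/2$ when $\beta\ge d/2+1$.

### 4.1 Estimating the Interaction

We use the following theorem of Lugosi and Mendelson (2019), for which Hopkins (2020) gave a polynomial-time estimator. There is an absolute integer constant $K_0$ such that, from $m\ge K_0L$ independent copies of a random vector with covariance $\Sigma$, its mean can be estimated with Euclidean error at most

$$K_0\bigl(\sqrt{\operatorname{tr}\Sigma/m}+\sqrt{L\|\Sigma\|/m}\bigr)$$

with probability at least $1-e^{-L}$.

**Proposition 6.** *There is a constant $K_1$ with the following property. For every query and $1\le L\le n/(2K_0)$, there is an estimator $\widehat T_L$ such that, for any fixed mechanisms of any model,*

$$\Pr\bigl(\|\widehat T_L-T_L\|_2>r_L\bigr)\le e^{-L},\qquad r_L=K_1(L/n)^\gamma .$$

*Proof.* Split the data into $K_0L$ blocks, each with two halves of size $N=\lfloor n/(2K_0L)\rfloor$. In each block, compute the estimator $\hat q$ of Lemma 1 from the first half. Use the second half $X_1,\dots,X_N$ to define $Y\in E_L$ by

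$$\langle Y,\phi\rangle=\int\phi\log\hat q+\frac1N\sum_{i=1}^N\frac{\phi(X_i)}{\hat q(X_i)},\qquad\phi\in E_L .$$

This is the usual one-step correction. Let $\|\phi\|_2=1$. Since $\int\phi=0$,

$$\mathbb E\bigl[\langle Y-T_L,\phi\rangle\mid\hat q\bigr]=\int\phi\Bigl(\frac q{\hat q}-1-\log\frac q{\hat q}\Bigr).$$

The absolute value of this expression is at most $K\|\hat q-q\|_4^2$. The conditional variance is at most $M_1^3/N$. Lemma 1 therefore gives $\mathbb E\langle Y-T_L,\phi\rangle^2\le KN^{-2\gamma}$ for every unit $\phi$.

It follows that $\|\mathbb EY-T_L\|_2^2$ and the operator norm of $\operatorname{Cov}(Y)$ are at most $KN^{-2\gamma}$. The trace is at most $8L$ times this bound. Apply the mean estimator to the $K_0L$ independent copies of $Y$. ∎

### 4.2 Type I and Type II Error Rates

Define the p-value of a query $\tau$ by

$$P_\tau=\min\Bigl(\{1\}\cup\bigl\{2e^{-L}:1\le L\le n/(2K_0),\ \|\widehat T_L\|_2>r_L\bigr\}\Bigr).$$

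It uses the functions $e_k$ and the bounds $(d,M,\beta)$, but not the amplitudes.

Put $c_2=\min\{c_1/(4K_1^2),1/K_0\}$. Let $L_n$ be the largest positive integer $L\le n/(2K_0)$ with

$$3L\le H\bigl(c_2L(n/L)^{2\gamma}\bigr), \tag{5}$$

and let $L_n=0$ if there is none. Since $H(t)\le t\sum_j\sigma_j^2\le t$, we have $L_n=\lfloor H(c_2n)/3\rfloor$ when $\gamma=1/2$.

**Theorem 7.** *In every model:*

1. *If $S$ d-separates $A$ and $B$, then $\Pr(P_\tau\le u)\le u$ for all $u\ge0$, even conditionally on the mechanisms.*
2. *If $\tau$ is essential, then $\Pr(P_\tau>2e^{-L_n})\le2e^{-L_n}$.*

*Proof.* In the first case, every $T_L$ is zero. For $u<1$, Proposition 6 bounds the probability by

$$\sum_{L:\,2e^{-L}\le u}e^{-L}\le\frac{u}{2(1-1/e)}\le u .$$

In the second case, we may assume $L=L_n\ge1$. Apply Theorem 3 with $t=c_2L(n/L)^{2\gamma}$. Since $c_1L/t\ge4r_L^2$, we have $\|T_L\|_2>2r_L$ except with probability $e^{-L}$. Proposition 6 then gives $\|\widehat T_L\|_2>r_L$ except with a further probability $e^{-L}$. ∎

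## 5 The PC Algorithm with Interaction Tests

We now combine these tests into an algorithm, PC-i, with a threshold $\alpha$. It follows the three stages of PC-p.

### 5.1 Skeleton Discovery

Run the skeleton search of PC-stable (Colombo and Maathuis, 2014) with conditioning sets of size at most $d$. Delete $A-B$ when a pair query has p-value above $\alpha$. A pair that survives has been tested given every set of at most $d$ other final neighbors of $A$, and likewise of $B$. As in PC-p, let $P_{A-B}$ be the largest p-value obtained for that pair.

### 5.2 Unshielded V-Structures

Consider an unshielded triple $A-C-B$ in the estimated skeleton. Let $P_{ACB}$ be the largest p-value of a collider query $(A,B\mid S;C)$ in which $S$ consists of neighbors of $A$ or of neighbors of $B$.

If $P_{ACB}\le\alpha$, claim the v-structure and both of its arrows, each with the value $\max\{P_{A-C},P_{B-C},P_{ACB}\}$. Otherwise mark the triple as a non-collider.

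Strobl et al. (2016) test dependence given such sets in order to score a v-structure that PC has already found. We let the tests decide the orientation, as in the SGS algorithm (Spirtes et al., 2000). Proposition 11 shows that the usual separating-set rule cannot attain the optimal rate.

### 5.3 Orientation Rules

For adjacent $A$ and $B$, claim $A\to B$ in each of the following cases.

1. If $C\to A$ is claimed and $C-A-B$ is a marked non-collider, use the value $\max\{P_{A-B},P_{C\to A}\}$.
2. If $A\to C$ and $C\to B$ are claimed, use $\max\{P_{A-B},P_{A\to C},P_{C\to B}\}$.
3. If $C\to B$ and $D\to B$ are claimed and $C-A-D$ is a marked non-collider, use $\max\{P_{A-B},P_{A-C},P_{A-D},P_{C\to B},P_{D\to B}\}$.

Here $P_{A\to B}$ is the smallest value assigned to that arrow so far. Repeat until nothing changes. Contradictory claims may arise, and the analysis covers them too.

PC-i asks $O(p^{d+2})$ queries. Each takes $\mathrm{poly}(n)$ operations and integrals of dimension at most $d+2$.

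### 5.4 Analysis of PC-i

Put

$$\eta_n=2d^2p^{d+1}e^{-L_n}.$$

**Theorem 8.** *Suppose that $\alpha\ge2e^{-L_n}$. In every model:*

1. *For every $u\ge0$, the probability that some false claim has value at most $u$ is at most $p^3u+\eta_n$.*
2. *With probability at least $1-p^3\alpha-\eta_n$, the claims describe exactly the CPDAG of $G$, and all have value at most $2e^{-L_n}$.*

*Proof.* Define $P_\tau$ for every query, whether or not the algorithm asks it. There are at most $d^2p^{d+1}$ essential queries. By Theorem 7, all of them have $P_\tau\le2e^{-L_n}\le\alpha$, except with probability $\eta_n$. We work on this event. No true edge is then deleted.

For each pair that is non-adjacent in $G$, fix a separating set $S_{AB}\in\{\mathrm{Pa}(A),\mathrm{Pa}(B)\}$. It contains the middle vertex $C$ of every unshielded non-collider $A-C-B$ of $G$. Call the queries $(A,B\mid S_{AB})$, and $(A,B\mid S_{AB};C)$ for such $C$, *anchors*. They depend only on $G$, and there are at most $p^3$ of them. By Theorem 7, all anchors have p-values above $u$, except with probability $p^3u$. We assume this as well.

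A false adjacency that survives has been tested given $S_{AB}$, so its value exceeds $u$. Thus every claimed adjacency with value at most $u$ is true.

Consider an unshielded triple of the estimate whose two edges have values at most $u$. It is also an unshielded triple of $G$. If it is a non-collider in $G$, its anchor was asked, so $P_{ACB}>u$. If it is a collider in $G$, all of its queries are essential, so it is not marked as a non-collider. Thus every v-structure with value at most $u$ is true, and so is every non-collider mark on such a triple.

The value of an arrow is at least the value of its adjacency. A derivation of value at most $u$ therefore uses only true adjacencies, v-structures and marks. Each rule is sound in every DAG equivalent to $G$. Rule 1 avoids a collider and rule 2 avoids a cycle. In rule 3, $B\to A$ would force $C\to A\leftarrow D$. Induction on the derivation proves the first statement.

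For the second, take $u=\alpha$. The skeleton and all unshielded triples are then correct, so the rules produce the CPDAG (Meek, 1995a). Every value is the p-value of an essential query. ∎

The proof tolerates Type II errors on queries that are not essential. This matters because distant vertices typically have very weak dependence.

### 5.5 Controlling the False Discovery Rate

Give a claim of value $P$ the adjusted p-value

$$\widetilde P=p^3P+\eta_n .$$

The first term accounts for all possible Type I errors. The second replaces the zero Type II error assumption, and lower bounds on the amplitudes suffice to bound it.

Let $\alpha\ge\delta/(2p^3)$, and report the claims with $\widetilde P\le\delta$. Then *the FWER, and hence the FDR, is at most $\delta$ for every $n$ and $p$*. Indeed, if $\eta_n>\delta$, nothing is reported. Otherwise $2e^{-L_n}\le\alpha$, and Theorem 8 applies with $u=(\delta-\eta_n)/p^3$. On the event in the second part of that theorem, every edge of the CPDAG has $\widetilde P\le2\eta_n$.

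For exact recovery with probability at least $1-\delta$, it suffices to take $\alpha=\delta/(2p^3)$ and to have

$$L_n\ge\log(4d^2p^{d+1}/\delta). \tag{6}$$

If $\sigma_j=aj^{-b}$, then $H(t)\asymp t^{1/(2b)}$ for large $t$. By (5), condition (6) holds once

$$n\ge K\bigl(\log(p/\delta)\bigr)^{1+(2b-1)/(2\gamma)},$$

where $K$ also depends on $(a,b)$. The sample size is polylogarithmic for every $\beta>0$, and the exponent is $2b$ when $\gamma=1/2$.

## 6 Lower Bounds

Call the amplitudes *regular* if there is $j_0$ with $\sigma_{j_0}>0$ such that $j\sigma_j$ is nonincreasing for $j\ge j_0$. All three sequences in Table 1 are regular. We assume regularity throughout this section and put $n_0=\sigma_{j_0}^{-2}$.

### 6.1 Hiding an Edge

Let $V$ be a random function on $[0,1]^2$ with $|V|\le1/2$ and $\int V=0$. Let $Q_V$ be the law of $n$ independent draws from the density $1+V$, averaged over $V$. For any event $\mathcal B$ of positive probability concerning $V$,

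$$\mathrm{KL}(Q_0\,\|\,Q_V)\le-\log\Pr(\mathcal B)+n\,\mathbb E\bigl[\|V\|_2^2\mid\mathcal B\bigr]. \tag{7}$$

To see this, restrict the average to $\mathcal B$, apply Jensen's inequality, and use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. This is the resolvability argument of Barron (1998). We also use two standard inequalities (Tsybakov, 2009), where $\mathcal A$ is any event:

$$Q_0(\mathcal A)\log\frac1{Q_V(\mathcal A)}\le\mathrm{KL}(Q_0\|Q_V)+\log2,\qquad\int\min(dQ_0,dQ_V)\ge\frac12e^{-\mathrm{KL}(Q_0\|Q_V)}. \tag{8}$$

**Lemma 9.** *Let $W$ be the series of an edge, and let $t\ge n_0$. There is an event $\mathcal B_t$ with $\Pr(\mathcal B_t)\ge e^{-H(t)/2}$ and $\mathbb E[\|W\|_2^2\mid\mathcal B_t]\le2H(t)/t$. Consequently, $\mathrm{KL}(Q_0\|Q_W)\le3H(n)$ for $n\ge n_0$.*

*Proof.* Let $k=\#\{j:t\sigma_j^2\ge1\}$, so that $k\ge j_0$. Let $\mathcal B_t$ be the event that the first $k$ coefficients are at most $t^{-1/2}$ in absolute value. Its probability is $\prod_{j\le k}(t\sigma_j^2)^{-1/2}\ge e^{-H(t)/2}$. By regularity,

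$$\sum_{j>k}\sigma_j^2\le(k+1)^2\sigma_{k+1}^2\sum_{j>k}j^{-2}\le\frac{4k}t .$$

The conditional mean of $\|W\|_2^2$ is therefore at most $5k/(3t)\le2H(t)/t$. The last claim follows from (7) with $t=n$. ∎

**Theorem 10.** *Let $n\ge n_0$.*

1. *Let $P$ be a valid p-value in every model that lacks the unshielded v-structure $A\to C\leftarrow B$. There is a model containing that v-structure in which $\Pr(P>e^{-8H(n)})\ge1/2$.*
2. *For every estimator, there is a model in which it returns the CPDAG with probability at most $\exp\bigl(-\tfrac14\lfloor p/3\rfloor e^{-3H(n)}\bigr)$.*

*Proof.* Take all $g_v=1$. Compare the graph $A\to C\leftarrow B$ with the triangle obtained by adding $A\to B$, leaving other vertices isolated. The observations of $(A,B)$ have laws $Q_0$ and $Q_W$, respectively. Given these, the remaining observations have the same law in both models. So the divergence between the two models is at most $3H(n)$.

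Apply the first inequality in (8) to the event $P\le e^{-8H(n)}$. Since $H(n)\ge1$, its probability under the v-structure is at most

$$\frac{3H(n)+\log2}{8H(n)}\le\frac12 .$$

For the second statement, form $\lfloor p/3\rfloor$ disjoint triples, and give each one of the two graphs by an independent fair coin. The posterior factorizes over the triples, so the best probability of identifying every coin is the product of the best probabilities for the individual coins. By the second inequality in (8), each factor is at most $1-\frac14e^{-3H(n)}$. The CPDAG determines all the coins, so some outcome of the coins gives the required model. ∎

### 6.2 The Separating-Set Rule

PC, PC-stable and PC-p orient an unshielded triple as a collider when its middle vertex is absent from the separating set that they found. This rule needs more data than PC-i, whichever CI test it uses.

**Proposition 11.** *Let $\sigma_j=aj^{-b}$. Run any of these three algorithms with a marginal independence test that uses only the two variables concerned and has level at most $1/2$ for independent uniform variables. There is $c=c(a,b)>0$ such that, if $n\le c(\log p)^{4b-1}$, the worst-case probability of returning the CPDAG tends to zero as $p\to\infty$.*

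*Proof.* Take $\lfloor p/3\rfloor$ disjoint chains $A\to C\to B$ with all $g_v=1$. The CPDAG has no arrows. If $W$ and $W'$ are the two series of a chain, then $(A,B)$ has density $1+V$, where

$$V(x,y)=\int W(x,z)W'(z,y)\,dz,\qquad\|V\|_2\le\|W\|_2\|W'\|_2 .$$

Apply (7) with $\mathcal B_t$ imposed on both series. This gives $\mathrm{KL}(Q_0\|Q_V)\le H(t)+4nH(t)^2/t^2$.

Take $t=\epsilon(\log p)^{2b}$, with $\epsilon$ so small that $H(t)\le(\log p)/50$. For $n\le50\epsilon^2(\log p)^{4b-1}$, the divergence is at most $5H(t)\le(\log p)/10$. By (8), the test accepts the independence of $A$ and $B$ with probability at least $p^{-1/5}/4$.

The chains are independent, so this happens in at least one of them with probability tending to one. Its separating set is then empty. The algorithm either returns a wrong skeleton or orients a false v-structure. ∎

Condition (2) forces $b>1$, so the exponent $4b-1$ always exceeds $2b$.

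### 6.3 Summary of the Bounds

The upper and lower bounds combine into the law announced in the introduction.

**Theorem 12.** *Let $\beta\ge d/2+1$, let the amplitudes be regular, and let $0<\delta\le1/2$.*

1. *PC-i with $\alpha=\delta/(2p^3)$ returns the CPDAG with probability at least $1-\delta$ in every model, provided that*
$$H(c_2n)\ge3\bigl\lceil\log(4d^2p^{d+1}/\delta)\bigr\rceil .$$
2. *If any estimator achieves this with $n\ge n_0$ samples, then*
$$H(n)\ge\tfrac13\log\bigl(p/(40\delta)\bigr).$$

*In particular, for $\sigma_j=aj^{-b}$ the optimal sample size is $\Theta\bigl((\log(p/\delta))^{2b}\bigr)$ as $p/\delta\to\infty$.*

*Proof.* Here $L_n=\lfloor H(c_2n)/3\rfloor$, so the first statement follows from (6). For the second, Theorem 10 gives

$$\tfrac14\lfloor p/3\rfloor e^{-3H(n)}\le-\log(1-\delta)\le2\delta,$$

and $\lfloor p/3\rfloor\ge p/5$. The last statement follows from $H(t)\asymp t^{1/(2b)}$. ∎

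## 7 Latent Variables

Strobl et al. (2016) suggested extending causal p-values to the FCI algorithm. Theorem 5 supplies the necessary control of Type II errors. We now observe $p$ vertices of a model and allow any number of further vertices to be hidden.

We recall some standard facts (Richardson and Spirtes, 2002; Zhang, 2008). The maximal ancestral graph (MAG) of $G$ joins two observed vertices when no observed set d-separates them. The edge has an arrowhead at an endpoint exactly when that endpoint is not an ancestor of the other. Separation in the MAG agrees with d-separation among observed vertices. The partial ancestral graph (PAG) represents the equivalence class of the MAG.

A path $\langle A,Q_1,\dots,Q_k,C,B\rangle$ is *discriminating* if $A$ and $B$ are non-adjacent and each $Q_i$ is both a collider on the path and a parent of $B$. We allow $k=0$, which gives an unshielded triple. Every set separating $A$ and $B$ contains all the $Q_i$, and it contains $C$ exactly when $C$ is a non-collider on the path.

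Given the correct skeleton and true separating sets, the orientation phase of FCI is sound at each step and returns the PAG. It consults a separating set only to ask whether it contains the vertex $C$ of such a path.

Call the model *$\ell$-local* if:

- every vertex has at most $\ell$ neighbors in the MAG;
- every non-adjacent pair in the MAG is d-separated by at most $\ell$ observed vertices;
- every adjacent pair in the MAG lies in a subgraph of $G$ with at most $\ell$ vertices in which no observed set d-separates it.

These conditions concern only the graph. Some condition like the third is needed, because a long hidden chain transmits exponentially little dependence.

**Theorem 13.** *Let $\beta>0$ and $\sigma_j\ge aj^{-b}$ for all $j$, where $a>0$. There are a constant $K=K(d,M,\beta,\ell,a,b)$ and an algorithm using at most $p^{\ell+2}$ CI tests with the following property. If $0<\delta\le1/2$ and*

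$$n\ge K\bigl(\log(p/\delta)\bigr)^K,$$

*then the algorithm returns the PAG with probability at least $1-\delta$ in every $\ell$-local model.*

*Proof.* Let $N$ be the least integer with $N\ge2^{2\ell^2+1}$ and $3p^{\ell+2}e^{-N}\le\delta$.

We first construct the tests. For $|S|\le\ell$, the functional $D(A,B\mid S)$ is Lipschitz in $L^2$ on functions with values in $[M^{-\ell-2},M^{\ell+2}]$. Split the data into $8N$ blocks, plug in the estimator of Lemma 1 on each, and take the median. By the inequalities of Markov and Hoeffding, the error is at most

$$r=K'(N/n)^{\beta/(2\beta+\ell+2)}$$

except with probability $e^{-N}$, where $K'$ depends on $(d,M,\beta,\ell)$. Reject independence when the estimate exceeds $r$.

Apply Theorem 5 with $2\ell^2$ in place of $\ell$. Its threshold is at least a constant times a fixed negative power of $N$, so it exceeds $2r$ when $K$ is large. With probability at least $1-\delta$, the following then hold for all observed $A,B,S$ with $|S|\le\ell$:

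- the test accepts if $S$ d-separates $A$ and $B$ in $G$;
- the test rejects if $A$ and $B$ are d-connected given $S$ in a subgraph with at most $2\ell^2$ vertices.

The algorithm keeps $A-B$ when all of its tests reject, and otherwise stores one accepted set $S_{AB}$. It then runs the orientation phase of FCI. By locality, the skeleton is correct. A stored set need not be a true separating set, so it remains to show that it answers FCI's questions correctly.

Consider a discriminating path $\langle A,Q_1,\dots,Q_k,C,B\rangle$, and let $S^*$ be a true separating set of $A$ and $B$. We have $k+1\le\ell$. The edges of the path and the edges $Q_i\to B$ number $2k+2\le2\ell$. Let $G'$ be the union of their local subgraphs. It has at most $2\ell^2$ vertices, and we regard the other observed vertices as isolated in it.

Both $S^*$ and $S_{AB}$ d-separate $A$ and $B$ in $G'$. The first does so because $G'$ is a subgraph, and the second because its test accepted.

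All $2k+2$ adjacencies are present in the MAG of $G'$. Their arrowheads persist, since deleting edges creates no ancestors. The tail of $Q_i\to B$ also persists. Otherwise $\langle A,Q_1,\dots,Q_i,B\rangle$ would have only colliders in its interior, all in $S^*$, and would connect $A$ and $B$ given $S^*$.

The path is therefore discriminating in the MAG of $G'$. Hence $C\in S_{AB}$ if and only if $C\in S^*$. By induction, the orientation phase makes the same decisions as it would with true separating sets. ∎

Every adjacency and every edge mark is thus certified simultaneously at level $\delta$. The theorem also applies when nothing is hidden. Its tests do not use the functions $e_k$, so polylogarithmic recovery does not require knowing the basis of the perturbation.

## 8 Conclusion

For generic nonparametric mechanisms, the Type II errors that matter to PC can all be avoided with polylogarithmically many samples. This yields valid p-values for every edge of the CPDAG, control of the FWER as well as the FDR, and exact recovery. The single function $H$ determines the optimal rates, from the polynomial cost of parametric models to the polylogarithmic cost of nonparametric ones.

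The guarantees are averaged over the perturbation. They assume bounded degree and smooth densities bounded away from zero, and we have not optimized the constants for practical use. The rates are proved optimal only without latent variables and for $\beta\ge d/2+1$. The optimal exponents for rougher mechanisms and for the PAG remain open.

## References

A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1998.

P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

E. Bortolato and E. Roma. Copula e-values for conditional independence, with error control on the causal skeleton. arXiv:2612.10837, 2026.

S. Chakraborty and A. Shojaie. Nonparametric causal structure learning in high dimensions. *Entropy*, 24, 2022.

D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *JMLR*, 15, 2014.

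K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Mathematical Journal*, 135, 2006.

J. N. Darroch, S. L. Lauritzen and T. P. Speed. Markov fields and log-linear interaction models for contingency tables. *Annals of Statistics*, 8, 1980.

D. Geiger and J. Pearl. On the logic of causal models. *Uncertainty in Artificial Intelligence 4*, 1990.

S. Ghosal, J. Lember and A. van der Vaart. Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics*, 2, 2008.

S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics*, 48, 2020.

E. Jahn, V. Chandrasekaran, F. Eberhardt and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

V. E. Johnson and D. Rossell. Bayesian model selection in high-dimensional settings. *JASA*, 107, 2012.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 8, 2007.

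S. Lin, C. Uhler, B. Sturmfels and P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics*, 14, 2014.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 47, 2019.

C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995a.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995b.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 51, 2004.

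P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

P. Spirtes and J. Zhang. A uniformly consistent estimator of causal effects under the k-triangle-faithfulness assumption. *Statistical Science*, 29, 2014.

E. V. Strobl, P. L. Spirtes and S. Visweswaran. Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. arXiv:1607.03975, 2016.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 2013.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.
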